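# Composition by definable functions of several variables in Sobolev spaces

Claude

*Autonomous unpublished manuscript*

**Key words:** composition operators, Sobolev and Besov spaces, o-minimal structures, roots of polynomials.

**AMS Mathematics Subject Classification:** 46E35, 47H30, 03C64, 26C10.

**Abstract.** Let $f:\mathbb R^k\to\mathbb R$ be semialgebraic, or definable in an o-minimal structure. Suppose that $f$ is locally Lipschitz with $f(0)=0$, and let $\mu(f)$ be the supremum of its local Hölder exponents. For $s>1$, $1\le p<\infty$ and $1\le q\le\infty$, we prove that $f$ acts by composition on $B^s_{p,q}\cap L_\infty(\mathbb R^n)$ if $s<\mu(f)+1/p$, and does not act if $s>\mu(f)+1/p$. The same holds for $F^s_{p,q}$ when $\mu(f)>1$ or $q\le p$. We also prove that a definable function which is Hölder continuous of order $\mu<1$ sends maps of Hölder class $1/\mu$ into $W^1_{p,loc}$, for every $p<1/(1-\mu)$. This contains the theorem of Parusiński and Rainer on the Sobolev regularity of roots of polynomials.

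## 1 Introduction

For $f:\mathbb R^k\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^k$, put $T_f(g):=f\circ g$.

**Definition 1.** Given a space $E$ of real functions on $\mathbb R^n$, we say that $f$ *acts on* $E$ if $T_f(E^k)\subseteq E$.

In several known examples, a function of Hölder regularity $\mu$ allows composite functions to have almost $\mu+1/p$ derivatives in $L_p$:

- The function $|t|$ acts on $B^s_{p,q}$ for $0<s<1+1/p$ (Bourdaud and Meyer [3], Oswald [10]).
- For $\mu>1$, the threshold for $|t|^\mu$ on bounded functions is $s=\mu+1/p$ (Kateb [9], Runst and Sickel [14, 5.4]). Complex powers are studied by Pineau and Taylor [13] in connection with evolution equations.
- If $\mu<1$ and $g$ is of Hölder class $1/\mu$, then $|g|^\mu$ is locally in $W^1_p$ when $1<\mu+1/p$ (Ghisi and Gobbino [7]).
- The continuous roots of a monic polynomial of degree $d$ with $C^{d-1,1}$ coefficients are locally in $W^1_p$ when $1<1/d+1/p$ (Parusiński and Rainer [12]).

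Hölder regularity alone gives no such gain, as a Weierstrass function shows. We prove that the gain holds for every *definable* function, in any number of variables. This means that the graph of $f$ belongs to an o-minimal structure on the real field [6]. Semialgebraic functions are definable, and so are the functions built from them with $\exp$ and $\log$.

Our starting point is Bourdaud's survey [1], which discusses, among others, the following three problems.

$\mathcal Q_2$: *Which functions act on $E$?*

$\mathcal Q_3$: *When is $T_f$ bounded?*

$\mathcal Q_4$: *When is $T_f$ continuous?*

It answers them for $k=1$ and Sobolev spaces of integer order. For fractional order and $k=n=1$, see [4]. For $k\ge2$ and integer order, a sufficient condition is given in [2]. The difficulty in several variables is that $g$ can run along the singular set of $f$ as well as cross it.

Let $\mu(f)$ be the supremum of the $\mu$ for which $f$ belongs locally to the Hölder class $\mathrm{Lip}_\mu$ of Section 2.

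**Theorem 1.1.** *Let $E=B^s_{p,q}(\mathbb R^n)$ or $F^s_{p,q}(\mathbb R^n)$, with $s>1$, $1\le p<\infty$, $1\le q\le\infty$. Let $f:\mathbb R^k\to\mathbb R$ be continuous and definable.*

*(i) If $f$ acts on $E\cap L_\infty$, then $f(0)=0$, $f$ is locally Lipschitz, and $s\le\mu(f)+1/p$.*

*(ii) Assume that $f(0)=0$, $f$ is locally Lipschitz, and $s<\mu(f)+1/p$. If $E=F^s_{p,q}$ and $\mu(f)=1$, assume also $q\le p$. Then $f$ acts on $E\cap L_\infty$, and*
$$\|f\circ g\|_E\le c(R)\,\|g\|_E\qquad\text{whenever }\|g\|_\infty\le R .$$

For instance, let $s\ge2$ be an integer, $1<p<\infty$ and $s>n/p$. A continuous definable $f$ with $f(0)=0$ acts on $W^s_p(\mathbb R^n)$ if $\mu(f)>s-1/p$, and does not act if $\mu(f)<s-1/p$.

**Theorem 1.2.** *Let $0<\mu<1$. Let $f:\mathbb R^k\to\mathbb R$ be definable and uniformly Hölder continuous of order $\mu$, with $f(0)=0$. Let $1<p<\infty$ and $\mu<s<\mu+1/p$. Then, for all $g\in\mathrm{Lip}_{s/\mu}(\mathbb R^n)^k$ supported in the unit ball,*
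$$\|f\circ g\|_{F^s_{p,\infty}}\le c\,\|g\|_{\mathrm{Lip}_{s/\mu}}^{\mu}.$$
*If $s=1$, so that $p<1/(1-\mu)$, then moreover*
$$\|f\circ g\|_{W^1_p}\le c\,\|g\|_{\mathrm{Lip}_{1/\mu}}^{\mu}.$$

Continuity of $T_f$ on Besov spaces with $q<\infty$ is proved in Section 9. Two cases are left open in Theorem 1.1: the value $s=\mu(f)+1/p$, and sufficiency for $F^s_{p,q}$ when $\mu(f)=1$ and $q>p$.

We replace $g$ by a polynomial on each small interval and use the bounded complexity of definable sets. This strategy is due to Yomdin [19]. The main new step is Proposition 5.2, which controls $f$ in a whole tube around a polynomial curve.

## 2 Notation

We put $\Delta_hu(x):=u(x+h)-u(x)$, and $\Delta_h^M$ is the $M$-th power of $\Delta_h$. The standard basis of $\mathbb R^n$ is $\mathbf e_1,\dots,\mathbf e_n$. For an interval or a cube $J$, $aJ$ is the concentric one which is $a$ times as large.

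For $\mu>0$, let $m$ be the integer with $m<\mu\le m+1$. We put
$$[f]_\mu:=\sup_{y\ne z}\frac{|D^mf(y)-D^mf(z)|}{|y-z|^{\mu-m}},\qquad \|f\|_{\mathrm{Lip}_\mu}:=\max_{i\le m}\|D^if\|_\infty+[f]_\mu .$$
Thus $\mathrm{Lip}_d=C^{d-1,1}$ for an integer $d$. We always write $\nu:=\min(1,\mu)$.

Three integers will be used: a degree $D$, an order of differences $M$, and a ratio of scales $N\ge2$. The space of polynomial maps $\mathbb R\to\mathbb R^k$ of degree at most $D$ is denoted by $\mathcal P$. We often use Markov's inequality $|I|\sup_I|P'|\le c\sup_I|P|$, valid for $P\in\mathcal P$ and any interval $I$.

## 3 Main properties of the spaces and of definable functions

Let $E=B^s_{p,q}$ or $F^s_{p,q}$, with $1\le p<\infty$ and $1\le q\le\infty$. For a sequence of functions $(a_j)_{j\ge0}$, let $\|(a_j)\|_{[E]}$ be the norm of $(N^{js}a_j)$ in $\ell_q(L_p)$ or in $L_p(\ell_q)$, respectively. Put
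$$\omega^i_ju(x):=\sup_{|h|\le N^{-j}}|\Delta^M_{h\mathbf e_i}u(x)|,\qquad 
\varepsilon^i_jg(x):=\inf_{P\in\mathcal P}\ \sup_{|t|\le (M+2)N^{-j}}|g(x+t\mathbf e_i)-P(t)| .$$

**Proposition 3.1.** *(i) If $0<s<M$, then*
$$\|u\|_E\le c\|u\|_p+c\sum_i\|(\omega_j^iu)\|_{[E]}.$$
*In the Besov case, $\|\omega^i_ju\|_p$ may be replaced by $\sup_{|h|\le N^{-j}}\|\Delta^M_{h\mathbf e_i}u\|_p$.*

*(ii) If $1<s<D+1$, every $g\in E^k$ has a representative which is continuous on almost every line parallel to an axis, and $\|(\varepsilon_j^ig)\|_{[E]}\le c\|g\|_E$.*

*Proof.* Part (i) is classical. See [16, 2.5.13] for Besov spaces. For $F^s_{p,q}$, combine the Fubini property [18, Theorem 4.4] with [17, Theorem 3.5.3] in dimension one.

For (ii), let $g=\sum_{l\ge0}g_l$ be a Littlewood–Paley decomposition. Fix $1<a<s$ and put $g_l^*:=(\mathcal M_i|g_l|^{1/a})^a$, where $\mathcal M_i$ is the maximal operator in the variable $x_i$. Peetre's inequality [16, 1.3.1] on lines, and Taylor's formula, give
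$$\varepsilon^i_jg\le c\sum_l\min\big((2^lN^{-j})^{D+1},(2^lN^{-j})^{a}\big)\,g_l^* .$$
Since $a<s<D+1$ and $pa,qa>1$, the Hardy–Littlewood and Fefferman–Stein inequalities yield the estimate. The same bounds show that $\sum g_l$ converges locally uniformly on almost every line. □

We fix an o-minimal structure in which $f$ is definable. By [15], we may assume that it contains $\exp$, and hence all real powers. Derivatives and finite suprema of definable families of functions are definable. We need the following standard facts [6].

**Proposition 3.2.** *(i) In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.*

*(ii) Every definable family of nonempty sets has a definable choice function.*

*(iii) Given $M$ and a definable family of real functions of one variable, there is $L$ with the following property. The domain of each function is a union of at most $L$ points and open intervals. On each of these intervals the function is $C^{M+1}$, and each derivative of order at most $M+1$ is positive, negative or identically zero.*

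## 4 Necessity of Hölder continuity

This section does not use definability. It adapts the arguments of [1, Sections 4 and 6], including the comb of Igari [8]. Assume that the continuous function $f$ acts on $E\cap L_\infty$, and fix $M>s$.

**Lemma 4.1.** *For each $a\in\mathbb R^k$ there are an open cube $Q$ and $\delta,c>0$ such that*
$$\|\Delta_h^M[f(a+\gamma)]\|_p\le c|h|^s\qquad(h\in\mathbb R^n)$$
*for all $\gamma\in\mathcal D(Q)^k$ with $\|\gamma\|_E+\|\gamma\|_\infty\le\delta$.*

*Proof.* Take cubes $Q_l$ such that the $2Q_l$ are disjoint and lie in a fixed ball. Take $\rho\in\mathcal D(\mathbb R^n)$ equal to $1$ on that ball, and $\varphi_l\in\mathcal D(2Q_l)$ equal to $1$ on $Q_l$. Let $m_l$ be the norm of multiplication by $\varphi_l$ on $B^s_{p,\infty}$.

If the lemma fails, there are $\gamma_l\in\mathcal D(Q_l)^k$ with
$$\|\gamma_l\|_E+\|\gamma_l\|_\infty\le2^{-l},\qquad \|f(a+\gamma_l)-f(a)\|_{B^s_{p,\infty}}>l\,m_l .$$
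The function $w:=f(a\rho+\sum\gamma_l)-f(a)\rho$ belongs to $E\subseteq B^s_{p,\infty}$, and $\varphi_lw=f(a+\gamma_l)-f(a)$. So $\|w\|_{B^s_{p,\infty}}>l$ for every $l$, which is impossible. □

*Proof of Theorem 1.1 (i).* Taking $g=0$ gives $f(0)=0$. Fix $a$, and let $\rho\in\mathcal D(Q)$ equal $1$ on a smaller cube with centre $x^0$.

*Step 1: Lipschitz continuity.* Let $\chi$ be smooth and $(M+1)$-periodic, equal to $1$ on $[-\frac14,\frac14]$ and to $0$ on $[\frac34,M+\frac14]$. For $\lambda\ge1$, interpolation between $L_p$ and $W^M_p$ gives $\|\rho(x)\chi(\lambda x_1)\|_E\le c\lambda^s$.

Fix a small $\delta'>0$. For small distinct $y,z\in\mathbb R^k$, define $\lambda$ by $\lambda^s|z-y|=\delta'$. Lemma 4.1 applies to
$$\gamma(x):=\rho(x)\big(y+\chi(\lambda x_1)(z-y)\big).$$
With $h=\mathbf e_1/\lambda$, we have $|\Delta_h^M[f(a+\gamma)]|=|f(a+z)-f(a+y)|$ on a set whose measure is bounded below. Hence
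$$|f(a+z)-f(a+y)|\le c\lambda^{-s}=c|z-y|/\delta'.$$

*Step 2: higher regularity.* Take $\gamma(x):=\rho(x)(y+(x_1-x_1^0)w)$, with $|y|\le\delta'$ and $|w|=\delta'$. By Lemma 4.1, the functions $t\mapsto f(a+y+tw)$ are uniformly bounded in $B^s_{p,\infty}$ on a fixed neighbourhood of $0$. In dimension one, this space embeds into $B^{s-1/p}_{\infty,\infty}$. Thus
$$|\Delta_z^Mf(a+y)|\le c|z|^{s-1/p}$$
for all small $y,z$. It follows that $f$ is locally in $\mathrm{Lip}_\mu$ for every $\mu<s-1/p$. □

## 5 Definable functions in a tube

In Sections 5 and 6, $f$ is definable, $[f]_\mu\le1$, $[f]_\nu\le1$, and
$$M>\max(\mu+1,\,mD).\tag{5.1}$$
In these two sections, the constants $c$ and $L$ depend only on $f,\mu,D,M$.

Write $f(y+z)=\pi_y(z)+H_y(z)$, where $\pi_y$ is the Taylor polynomial of degree $m$. Then
$$|H_y(z)-H_y(z')|\le c\,|z-z'|^\nu(|z|+|z'|)^{\mu-\nu}.\tag{5.2}$$
For $m=0$ this is the hypothesis on $f$. For $m\ge1$ it follows from $|\nabla H_y(z)|\le c|z|^{\mu-1}$.

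Let $\mathcal F$ be the definable family of the functions $z\mapsto o^{-\mu}H_y(oz)$, with $y\in\mathbb R^k$ and $o>0$. Each $\phi\in\mathcal F$ has $[\phi]_\mu\le1$, and its derivatives of order $0,\dots,m$ vanish at $0$. On the ball of radius $2$, these derivatives and the $\nu$-Hölder seminorm of $\phi$ are therefore at most $c$.

**Lemma 5.1.** *If $\psi^{(i)}$ is continuous, monotone and of constant sign on $[x-d,x+d]$, then*
$$|\psi^{(i)}(x)|\le(i/d)^i\max_\pm|\Delta^i_{\pm d/i}\psi(x)|.$$

*Proof.* We have $\Delta_h^i\psi(x)=h^i\psi^{(i)}(\zeta)$ with $\zeta$ between $x$ and $x+ih$. Choose the side of $x$ on which $|\psi^{(i)}|\ge|\psi^{(i)}(x)|$. □

**Proposition 5.2.** *There are constants $L,c_0$, and constants $K_\eta$ for $0<\eta\le1$, with the following property. Let $\phi\in\mathcal F$, $0\le e\le1$ and $A\ge0$. Let $P\in\mathcal P$ satisfy $|P|\le1$ on $[-M-1,M+2]$ and*
$$|\Delta_h^M(\phi\circ P)(x)|\le A|h|^\mu\qquad(x\in[-1,2],\ |h|\le1).\tag{5.3}$$
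*Then there is a union $\Sigma_\eta$ of at most $L$ intervals, each of length at most $\eta$, such that*
$$|\Delta_h^M[\phi(P+v)](x)|\le c_0A\eta^{\mu-M}|h|^M+K_\eta e^\nu|h|^\mu\tag{5.4}$$
*for all $x\in[-1,2]\setminus\Sigma_\eta$, all $|h|\le\eta/(4M)$, and all $v\in\mathbb R^k$ with $|v|\le e$.*

The point is that $\Sigma_\eta$ does not depend on $v$.

*Proof.* *Step 1: a curve of bad points.* Let $\Sigma_\eta$ be the set of $x\in[-1,2]$ at which (5.4) fails for some admissible $v$ and $h$. We regard $\phi,P,e,A,\eta$, and also the numbers $c_0,K_\eta$, as parameters. The sets $\Sigma_\eta$ then form a single definable family.

By Proposition 3.2 (ii), we can choose definably, for each $x\in\Sigma_\eta$, a vector $v(x)$ for which (5.4) fails. Put
$$\gamma(z):=P(z)+v(z),\qquad\psi:=\phi\circ\gamma .$$
Apply Proposition 3.2 (iii) to $\psi$ and to the coordinates of $v$. This splits $\Sigma_\eta$ into at most $L$ points and open intervals, where $L$ is independent of all the parameters. We show that, for suitable $c_0$ and $K_\eta$, none of these intervals is longer than $\eta$.

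*Step 2: bounds along the curve.* Suppose that one of them is longer, and let $x$ be its midpoint. Put $I:=[x-\eta/4,x+\eta/4]$. We have $|v|\le e$ and $|\psi-\phi\circ P|\le ce^\nu$ on $\Sigma_\eta$. Lemma 5.1 with $d=\eta/4$, together with (5.3), gives on $I$
$$|v^{(i)}|\le c\eta^{-i}e\quad(1\le i\le M),\qquad|\psi^{(M)}|\le c\eta^{-M}(A\eta^\mu+e^\nu).$$
Hence, for $|h|\le\eta/(4M)$,
$$|\Delta_h^M\psi(x)|\le c\eta^{-M}(A\eta^\mu+e^\nu)|h|^M.\tag{5.5}$$

*Step 3: freezing $v$.* Put $\gamma_0:=P+v(x)$ and $y:=\gamma(x)=\gamma_0(x)$. Split $\phi(y+\cdot)$ into its Taylor polynomial $\pi$ of degree $m$ and a remainder $H$. This remainder satisfies (5.2). At the points $x+ih$, $0\le i\le M$, we have
$$|\gamma-y|+|\gamma_0-y|\le c_\eta|h|,\qquad|\gamma-\gamma_0|\le c_\eta e|h| .$$
So $H(\gamma-y)$ and $H(\gamma_0-y)$ differ there by at most $c_\eta e^\nu|h|^\mu$.

Next, $\|\gamma-\gamma_0\|_{C^M(I)}\le c_\eta e$, while $\|\gamma_0\|_{C^M(I)}$ and the coefficients of $\pi$ are bounded. So the $M$-th derivative of $\pi(\gamma-y)-\pi(\gamma_0-y)$ is at most $c_\eta e$ on $I$. Altogether,
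$$|\Delta_h^M(\phi\circ\gamma_0)(x)-\Delta_h^M\psi(x)|\le c_\eta e^\nu|h|^\mu .$$
With (5.5), this proves (5.4) for the pair $(x,v(x))$ and every admissible $h$, provided that $c_0$ is at least the constant in (5.5) and $K_\eta$ is large. This contradicts the choice of $v(x)$. □

## 6 From one scale to the next

Let $N>6M$. The intervals $J=N^{-j}[l,l+1)$, $l\in\mathbb Z$, form generation $j\ge0$. Each has $N$ children in generation $j+1$. Put $J^*:=(2M+3)J$.

Let $g:\mathbb R\to\mathbb R^k$ be continuous. Suppose that we are given $P_J\in\mathcal P$ and numbers $e_J$ such that
$$|g-P_J|\le e_J\ \text{ on }J^*,\qquad e_{J'}\le e_J\ \text{ for }J'\subset J .$$
Put
$$o_J:=e_J+\operatorname{diam}g(J^*),\qquad b_J:=e_J^\nu\,o_J^{\mu-\nu}.$$
For $P\in\mathcal P$, $x\in\mathbb R$ and $y\in\mathbb R^k$, put
$$\Gamma_h(P;x,y):=\Delta_h^M\big[f(y+P-P(x))\big](x).$$
The quantity that we follow through the scales is
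$$A_J:=\sup\Big\{\Big(\frac{|J|}{|h|}\Big)^{\mu}|\Gamma_h(P_J;x,y)|:\ x\in3J,\ |y-g(x)|\le2e_J,\ 0<|h|\le|J|\Big\}.$$
We write $A_j$ for the step function equal to $A_J$ on each $J$ of generation $j$, and likewise $e_j,o_j,b_j,\theta_j$.

**Lemma 6.1.** *Let $P,\tilde P\in\mathcal P$. Suppose that, on $[x-Mt,x+Mt]$, we have $|P-\tilde P|\le e$ and both ranges have diameter at most $o$. Then, for all $y$ and $|h|\le t$,*
$$|\Gamma_h(P;x,y)-\Gamma_h(\tilde P;x,y)|\le c\,e^\nu o^{\mu-\nu}(|h|/t)^\mu .$$

*Proof.* By (5.1), $\Delta_h^M$ annihilates $\pi_y(P-P(x))$ and $\pi_y(\tilde P-\tilde P(x))$. By Markov's inequality, at the points $x+ih$ the vectors $P-P(x)$ and $\tilde P-\tilde P(x)$ have length at most $co|h|/t$ and differ by at most $ce|h|/t$. Now apply (5.2). □

Taking $\tilde P$ constant gives
$$A_J\le c\,o_J^\mu .\tag{6.1}$$
Taking $y=P_J(x)$ in the definition of $A_J$ gives
$$|\Delta_h^M(f\circ g)(x)|\le A_J+2^Me_J^\nu\qquad(x\in3J,\ |h|\le|J|).\tag{6.2}$$

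**Proposition 6.2.** *There are numbers $\theta_{J'}\ge0$, attached to the children $J'$ of each $J$, such that*
$$A_{J'}\le\theta_{J'}A_J+Kb_J,\qquad\Big(\frac1N\sum_{J'}\theta_{J'}^r\Big)^{1/r}\le c\,N^{-\mu-1/r}\quad(1\le r<\infty).\tag{6.3}$$
*Here $c$ does not depend on $N$, while $K$ depends on $f,\mu,D,M$ and $N$.*

*Proof.* After an affine change of variable, $J=[0,1)$. By (6.1), we may assume $o_J>0$. Let $(x,y,h)$ be admissible in the definition of $A_{J'}$. On $J'^*$ we have $|P_{J'}-P_J|\le2e_J$, so Lemma 6.1 gives
$$|\Gamma_h(P_{J'};x,y)|\le|\Gamma_h(P_J;x,y)|+c\,b_J(N|h|)^\mu .$$
The triple is also admissible for $A_J$. Hence the first inequality of (6.3) always holds with $\theta_{J'}=N^{-\mu}$.

We improve this for most children. Put
$$o:=3o_J,\quad y_0:=g(0),\quad \phi(z):=o^{-\mu}H_{y_0}(oz),\quad P:=\frac{P_J-y_0}{o},\quad e:=\frac{3e_J}{o},\quad v:=\frac{y-P_J(x)}{o}.$$
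Then $|v|\le e\le1$ and $|P|\le1$ on $J^*$. By (5.1),
$$\Gamma_h(P_J;x,y)=o^\mu\Delta_h^M[\phi(P+v)](x),$$
and (5.3) holds with $A=o^{-\mu}A_J$.

Apply Proposition 5.2 with $\eta_l:=4M2^l/N$, for those $l\ge0$ such that $\eta_l\le1$. If $3J'$ does not meet $\Sigma_{\eta_l}$, then, since $|h|\le1/N$,
$$|\Gamma_h(P_J;x,y)|\le\big(c\,2^{-l(M-\mu)}A_J+Kb_J\big)|h|^\mu .$$
Let $l(J')$ be the largest such $l$, with $l(J')=-1$ if there is none. We may take
$$\theta_{J'}:=c\,2^{-l(J')(M-\mu)}N^{-\mu}.$$

At most $c2^l$ children have $l(J')=l$. Indeed, either $\eta_{l+1}>1$, and then $N\le c2^l$, or for each of them $3J'$ meets $\Sigma_{\eta_{l+1}}$. Since $M-\mu>1$, we get
$$\Big(\sum\theta_{J'}^r\Big)^{1/r}\le\sum\theta_{J'}\le cN^{-\mu}.\qquad\square$$

## 7 Description of the acting definable functions

*Proof of Theorem 1.1 (ii).* *Step 1: reductions.* Choose $\mu\ge1$ such that $f$ is locally in $\mathrm{Lip}_\mu$ and $s<\mu+1/p$, with $\mu>1$ if $\mu(f)>1$. Let $\|g\|_\infty\le R$.

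Multiply $f$ by a compactly supported semialgebraic $C^{m+1}$ function equal to $1$ on the ball of radius $R$, and then by a constant. We may thus assume $[f]_\mu\le1$ and $[f]_1\le1$. In particular, $\|f\circ g\|_p\le\|g\|_p$.

Fix $D\ge s$, then $M$ as in (5.1), and $r>p$ such that $s<\mu+1/r$. We work on a line parallel to $\mathbf e_i$ on which $g$ is continuous and bounded by $R$. Let $P_J$ be a best uniform approximation of $g$ on $J^*$, and let $e_J$ be the error. Then
$$e_j\le\varepsilon^i_jg,\qquad e_j\le R,\qquad o_j\le3R,\qquad\omega_j^i(f\circ g)\le A_j+2^Me_j .\tag{7.1}$$
For $|J|=1$, equivalence of norms on $\mathcal P$ gives $o_J\le c(e_J+\|g\|_{L_1(J^*)})$. So, by (6.1),
$$\|A_0\|_p\le c(R)\big(\|e_0\|_p+\|g\|_p\big).\tag{7.2}$$

*Step 2: Besov spaces.* By (6.3),
$$\|A_{j+1}\|_p\le cN^{-\mu-1/p}\|A_j\|_p+K\|b_j\|_p,$$
and $b_j\le(3R)^{\mu-1}e_j$. Fix $N$ so large that $cN^{s-\mu-1/p}\le\frac12$. We iterate, use (7.1) and (7.2), and take the $L_p$ norm in the other $n-1$ variables. This gives, on $\mathbb R^n$,
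$$N^{js}\|\omega_j^i(f\circ g)\|_p\le c(R)\Big(2^{-j}\|g\|_p+\sum_{l\le j}2^{l-j}N^{ls}\|\varepsilon^i_lg\|_p\Big).\tag{7.3}$$
Young's inequality in $\ell_q$ and Proposition 3.1 finish the proof for $B^s_{p,q}$.

*Step 3: the iteration in $L_p(\ell_t)$, for $1\le t\le p$.* Let each $a_j\ge0$ be constant on the intervals of generation $j$. We claim that
$$\|(\theta_{j+1}a_j)\|_{L_p(\ell_t)}\le cN^{-\mu-1/r}\|(a_j)\|_{L_p(\ell_t)},\tag{7.4}$$
with $c$ independent of $N$. Let $\varphi\ge0$ have norm $1$ in $L_{(p/t)'}$, and put $\kappa:=(r/t)'<(p/t)'$. By Hölder's inequality and (6.3), for $J$ of generation $j$,
$$\int_J\theta_{j+1}^t\varphi\le\big(cN^{-\mu-1/r}\big)^t\int_J(\mathcal M\varphi^\kappa)^{1/\kappa}.$$
Multiply by $a_j^t$, sum over $J$ and $j$, and apply the maximal theorem. This proves (7.4).

Now fix $N$ so that $cN^{s-\mu-1/r}\le\frac12$. Apply (6.3) and (7.4) to the finite sequence $(N^{js}A_j)_{j\le j_0}$. Its norm is finite on almost every line, because $A_j\le co_0^\mu$. After absorbing one term and letting $j_0\to\infty$, we obtain
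$$\|(N^{js}A_j)\|_{L_p(\ell_t)}\le2\|A_0\|_p+c\,\|(N^{js}b_j)\|_{L_p(\ell_t)}.\tag{7.5}$$
If $\mu=1$ and $q\le p$, then $b_j=e_j$. We take $t=q$, integrate over the lines, and conclude by (7.1), (7.2) and Proposition 3.1.

*Step 4: $F^s_{p,q}$ when $\mu>1$.* Put $G:=\sup_jN^{js}e_j$. By (7.5) with $t=1$, it is enough to prove
$$\sum_jN^{js}b_j(x)\le c(R)\,G(x).\tag{7.6}$$
Assume $G(x)<\infty$, and let $j_0\ge0$ be the least integer with $N^{j_0s}\ge G(x)$. Since $b_j\le c(R)$, the terms with $j<j_0$ add up to at most $c(R)G(x)$.

For $j\ge j_0$ we have $e_j(x)\le N^{-(j-j_0)s}$. Let $J_j$ be the interval of generation $j$ containing $x$, and $P_j:=P_{J_j}$. Markov's inequality gives
$$|P_{j_0}'|\le c(R)N^{j_0}\ \text{ on }J_{j_0}^*,\qquad|P'_{j+1}-P'_j|\le cN^{j}e_j(x)\ \text{ on }J_{j+1}^* .$$
As $s>1$, it follows that $|P_j'|\le c(R)N^{j_0}$ on $J_j^*$. Hence $o_j(x)\le c(R)N^{j_0-j}$, and
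$$N^{js}b_j(x)\le c(R)\,G(x)\,N^{-(j-j_0)(\mu-1)}.$$
Summing over $j\ge j_0$ proves (7.6). □

**Remark 1.** If $f$ is globally Lipschitz, the proof with $\mu=1$ does not use the bound $R$. So every Lipschitz definable $f$ with $f(0)=0$ acts on the whole of $B^s_{p,q}$ for $1<s<1+1/p$. Examples are the distance to a semialgebraic set containing $0$, the coordinates of the projection onto such a set when it is closed and convex, and the entries of the matrix modulus $(X^TX)^{1/2}$.

**Remark 2.** Suppose that $f$ is definable, positively homogeneous of degree $\mu>1$ and locally in $\mathrm{Lip}_\mu$. Scaling then gives $\|f\circ g\|_E\le c\|g\|_\infty^{\mu-1}\|g\|_E$ for $1<s<\mu+1/p$.

## 8 The case of Hölder exponents less than 1

Under the assumptions of Theorem 1.2, the normalized errors $N^{js}b_j$ are bounded but not summable. We overcome this by using definability a second time, with the scale as the variable.

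*Proof of Theorem 1.2.* We may assume $[f]_\mu\le1$. Put $S:=s/\mu>1$ and $\Lambda:=\|g\|_{\mathrm{Lip}_S}>0$. Let $D$ be the integer with $D<S\le D+1$. Since $m=0$, we can take $M=2$.

We work on a line parallel to an axis, and put $u:=\Lambda^{-\mu}f\circ g$. In view of the support of $g$, it suffices to obtain uniform estimates on one interval $J_0$ of generation $0$. All norms below are taken on $J_0$.

*Step 1: the recursion.* Let $\Pi_x\in\mathcal P$ be the Taylor polynomial of $g$ at $x$, so that
$$|g(z)-\Pi_x(z)|\le\Lambda|z-x|^S .\tag{8.1}$$
Let $P_J$ be the Taylor polynomial at the centre of $J$, and $e_J:=\Lambda(4|J|)^S$. Then $|g-\Pi_x|\le e_J$ on $J^*$ for every $x\in J$. Put $\alpha_j:=\Lambda^{-\mu}N^{js}A_j$.

By (6.3), we can fix $N>12$ so that the mean of $(2N^s\theta_{j+1})^p$ on each interval of generation $j$ is at most $\frac12$. From now on, constants may depend on $N$. By (6.1) and (6.3), there is a constant $\lambda$ such that
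$$\alpha_0\le\lambda,\qquad\alpha_{j+1}\le N^s\theta_{j+1}\alpha_j+\lambda/2 .\tag{8.2}$$

*Step 2: comparison with a definable function.* For $t>0$ put
$$a_x(t):=\Lambda^{-\mu}t^{-s}\sup\Big\{\Big(\frac t{|h|}\Big)^\mu|\Gamma_h(\Pi_x;z,y)|:\ |z-x|\le t,\ |y-\Pi_x(z)|\le\Lambda t^S,\ 0<|h|\le t\Big\}.$$
These functions of $t$ belong to one definable family, whose parameters are $x$, $\Lambda$ and the coefficients of $\Pi_x$.

Let $x\in J$, with $J$ of generation $j$. Every triple $(z,y,h)$ admissible for $a_x(|J|)$ is admissible for $A_J$. Every triple admissible for $A_J$ is admissible for $a_x(12|J|)$, because $3e_J\le\Lambda(12|J|)^S$. Since $|P_J-\Pi_x|\le2e_J$ on $J^*$, Lemma 6.1 gives
$$a_x(N^{-j})-c_1\le\alpha_j(x)\le12^sa_x(12N^{-j})+c_1 .\tag{8.3}$$

*Step 3: there are few large excursions.* Put $\lambda':=12^s(\lambda+c_1)+c_1$. Define $\chi_0:=0$. Let $\chi_{j+1}:=1$ if $\alpha_{j+1}>\lambda'$, or if $\chi_j=1$ and $\alpha_{j+1}>\lambda$. Otherwise let $\chi_{j+1}:=0$. Each $\chi_j$ is constant on the intervals of generation $j$. Call $j$ an *entry* for $x$ if $\chi_{j-1}(x)=0$ and $\chi_j(x)=1$.

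Between two entries $j<j'$ there is an index $l$ with $j<l<j'$ and $\alpha_l(x)\le\lambda$. By (8.3), the set
$$\{t>0:a_x(t)>\lambda+c_1\}$$
contains $12N^{-j}$ and $12N^{-j'}$, but not the intermediate point $N^{-l}$. By Proposition 3.2 (i), the number of entries is therefore at most a constant $L$, independent of $x$ and $g$.

At an entry $j+1$ we have $\alpha_j\le\lambda'$, so $\alpha_{j+1}\le c$. If $\chi_j=\chi_{j+1}=1$, then $\alpha_{j+1}>\lambda$, and (8.2) gives $\alpha_{j+1}\le2N^s\theta_{j+1}\alpha_j$. Hence
$$\|\chi_{j+1}\alpha_{j+1}\|_p^p\le\tfrac12\|\chi_j\alpha_j\|_p^p+c\,\big|\{x\in J_0: j+1\text{ is an entry for }x\}\big| .$$
Summation gives $\sum_j\|\chi_j\alpha_j\|_p^p\le2cL$. Put
$$V_j:=1+\max_{l\le j}\alpha_l,\qquad V:=\sup_jV_j .$$
Since $\alpha_j\le\lambda'$ where $\chi_j=0$, we obtain
$$\|V\|_p\le c.\tag{8.4}$$
By (6.2), $N^{js}\omega_j^iu\le cV$. Proposition 3.1 (i) now gives the estimate in $F^s_{p,\infty}$.

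*Step 4: the slopes, when $s=1$.* Let $\sigma_j(x)$ be the slope of the chord of $u$ over the interval $J$ of generation $j$ containing $x$. Then $(\sigma_j)$ is a martingale on $J_0$, and $|\sigma_0|\le c$.

Let $I$ be the closure of the union of $J$ and its right neighbour. By (6.2), the second differences of $u$ inside $I$ are at most $cV_j(x)|J|$. The deviation of $u$ from its chord over $I$ obeys the same bound. To see this, take the second difference centred at a point of maximal deviation, with step equal to the distance from that point to $\partial I$.

Consequently, the slopes of $u$ over subintervals of $I$ of length at least $|J|/N$ differ from one another by at most $cV_j(x)$. Put
$$\phi_x(t):=\Lambda^{-\mu}\,\frac{f(\Pi_x(x+t))-f(\Pi_x(x))}{t}.$$
By (8.1) and $S\mu=1$, this differs from $(u(x+t)-u(x))/t$ by at most $1$. Therefore
$$|\sigma_{j+1}-\sigma_j|\le c_2V_j,\qquad|\sigma_j(x)-\phi_x(N^{-j})|\le c_2V_j(x).\tag{8.5}$$

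*Step 5: end of the proof.* We use stopping times of the kind familiar from Lépingle's inequality. Fix $j_0$ and put $\sigma^*:=\max_{j\le j_0}|\sigma_j|$. Let $\tau_0:=0$. Let $\tau_{l+1}$ be the first $j\in(\tau_l,j_0]$ such that
$$|\sigma_j-\sigma_{\tau_l}|\ge4c_2V_j,$$
or $j_0$ if there is none. The $d_l:=\sigma_{\tau_{l+1}}-\sigma_{\tau_l}$ are martingale differences with sum $\sigma_{j_0}-\sigma_0$.

By (8.5), $|d_l|\le5c_2V$. For each $x$, with at most one exceptional $l$, (8.5) also gives
$$|d_l(x)|\le2\,|\phi_x(N^{-\tau_{l+1}})-\phi_x(N^{-\tau_l})| .$$
The functions $\phi_x$ belong to one definable family. By Proposition 3.2 (iii), the sequence $(\phi_x(N^{-j}))_{j\le j_0}$ splits into a bounded number of monotone strings. It is bounded by $\sigma^*+c_2V$, so its total variation is at most $c(\sigma^*+V)$. Thus
$$\sum_ld_l^2\le cV(\sigma^*+V).$$
The inequalities of Doob and Burkholder [5], and then the Cauchy–Schwarz inequality, give
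$$\|\sigma^*\|_p\le c+c\Big\|\Big(\sum_ld_l^2\Big)^{1/2}\Big\|_p\le c+c\,\|V\|_p^{1/2}\big(\|\sigma^*\|_p+\|V\|_p\big)^{1/2}.$$
The left side is finite. By (8.4), it is therefore bounded independently of $j_0$.

The $\sigma_j$ are the derivatives of piecewise affine functions which converge uniformly to $u$. Hence $u$ is absolutely continuous on $J_0$, with $\|u'\|_p\le c$. This holds on every line parallel to an axis, which proves the estimate in $W^1_p(\mathbb R^n)$. □

**Remark 3.** Both exponents in the $W^1_p$ estimate are sharp, already for $f(t)=|t|^\mu$; compare [7]. A function equal to $x$ near $0$ excludes $p=1/(1-\mu)$. If $S<1/\mu$, take disjoint bumps of widths $w_l$ and heights $w_l^S$, with $\sum w_l<\infty$ and $\sum w_l^{S\mu}=\infty$. Their sum $g$ is in $\mathrm{Lip}_S$, but $|g|^\mu$ has infinite variation.

As a special case, we recover the regularity theorem of [12].

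**Corollary 8.1** (Parusiński–Rainer)**.** *Let $d\ge2$, and let $a_1,\dots,a_d$ be complex functions of class $C^{d-1,1}$ on a compact interval $I$. Every continuous root $\zeta$ of $Z^d+a_1Z^{d-1}+\dots+a_d$ belongs to $W^1_p(I)$ for $1\le p<d/(d-1)$.*

*Proof.* Let $f_1\le\dots\le f_d$ be the real parts of the roots, viewed as functions of the coefficients $a\in\mathbb R^{2d}$. They are semialgebraic. They are also locally Hölder continuous of order $1/d$, by Ostrowski's theorem [11].

After extension, cut-off and rescaling, Theorem 1.2 shows that $u_i:=f_i\circ a\in W^1_p(I)$. For any $[x,x']\subseteq I$, the interval $\operatorname{Re}\zeta([x,x'])$ is covered by the sets $u_i([x,x'])$. Hence
$$|\operatorname{Re}\zeta(x')-\operatorname{Re}\zeta(x)|\le\sum_i\int_x^{x'}|u_i'| .$$
The imaginary part is treated in the same way. □

## 9 Continuity of composition on Besov spaces

**Theorem 9.1.** *Under the assumptions of Theorem 1.1 (ii), let $E=B^s_{p,q}$ with $q<\infty$. If $g_l\to g$ in $E^k$ and $\sup_l\|g_l\|_\infty<\infty$, then $f\circ g_l\to f\circ g$ in $E$.*

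*Proof.* The maps $\varepsilon_j^i$ are sublinear. By Proposition 3.1 (ii), the sequences $(N^{js}\|\varepsilon_j^ig_l\|_p)_j$ therefore converge in $\ell_q$ as $l\to\infty$. By (7.3),
$$\sum_{j\ge j_0}\big(N^{js}\|\omega_j^i(f\circ g_l)\|_p\big)^q\longrightarrow0\qquad(j_0\to\infty),$$
uniformly in $l$. The same holds for $g$.

For each of the finitely many $j<j_0$, the local Lipschitz continuity of $f$ gives
$$\sup_{|h|\le N^{-j}}\|\Delta^M_{h\mathbf e_i}(f\circ g_l-f\circ g)\|_p\le2^M\|f\circ g_l-f\circ g\|_p\le c\|g_l-g\|_p\longrightarrow0 .$$
We conclude by the Besov form of Proposition 3.1 (i). □
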